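# CHAOTIC CONTROL OF FINITELY MANY CONSTRAINTS IN BLOCK-ITERATIVE OUTER APPROXIMATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer approximation methods that discard or aggregate old cuts are known to converge strongly to the minimizer of a uniformly convex function over an intersection of convex sets when the cuts are tight and each constraint is revisited within a bounded number of iterations. We give conditions under which finitely many of the constraints need only be activated infinitely often, in any order. In a reflexive Banach space, with cuts that are tight in terms of distances, Slater's condition suffices for the usual cumulative and half-space bases. For half-space bases, one arbitrary set, or else all polyhedral sets, may be exempted from the interiority requirement if the objective is continuous at the qualifying point. In $\mathbb R^N$, with tight cuts, half-space bases, and an objective continuous at a feasible point, no constraint qualification is needed for almost every linear perturbation of the objective. In particular, for any finite family of intersecting closed convex subsets of $\mathbb R^N$ and almost every starting point, Haugazeau's algorithm converges to the best approximation in every order that visits each set infinitely often. Examples show that neither the exceptional null set nor the finiteness restriction can be removed from the general theorems.

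**Key words.** best approximation, block-iterative, chaotic control, constraint qualification, cutting plane, generic convergence, Haugazeau's algorithm, outer approximation

**AMS subject classifications.** 49M27, 65K05, 90C25

## 1. Introduction.

We are given a real reflexive Banach space $\mathcal X$, a proper function $J\colon\mathcal X\to\,]-\infty,+\infty]$, and a countable (possibly finite) family $(S_i)_{i\in I}$ of closed convex subsets of $\mathcal X$. The problem is to

$$\text{(P)}\qquad\text{find }\ \overline x\in S\triangleq\bigcap_{i\in I}S_i\quad\text{such that}\quad J(\overline x)=\inf J(S)\triangleq\overline J.$$

The standing assumptions are those of Combettes [4].

(A1) $J$ is convex and lower semicontinuous.

(A2) There are a closed convex set $E\supset S$ and a point $u\in S\cap\operatorname{dom}J$ such that $C\triangleq\{x\in E\mid J(x)\le J(u)\}$ is bounded and

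$$(\forall (x,y)\in C^2)\quad J\Big(\frac{x+y}2\Big)\le\frac{J(x)+J(y)}2-c(\|x-y\|),\tag{1.1}$$

where $c\colon\mathbb R_+\to\mathbb R_+$ is nondecreasing and vanishes exactly at $0$.

(A3) Each set has the form $S_i=\{x\mid g_i(x)\le0\}$, where $g_i\colon\mathcal X\to\,]-\infty,+\infty]$ is such that $y_n\rightharpoonup y$ and $\overline{\lim}_n\,g_i(y_n)\le0$ imply $g_i(y)\le0$.

Problem (P) then has a unique solution $\overline x$. The following scheme of [4] contains cutting plane methods such as those of Kelley [12] and Topkis [19], as well as the methods of Haugazeau [9] and of Laurent and Martinet [14]. We write $\mathfrak m(A)$ for the minimizer of $J$ over $A$.

**ALGORITHM 1.1.**

*Step* 0. Put $D_0=E$, $x_0=\mathfrak m(D_0)$, and $n=0$.

*Step* 1. Select a nonempty finite block $I_n\subset I$ and a closed convex set $H_n\supset\bigcap_{i\in I_n}S_i$ (the *cut*).

*Step* 2. Put $Q_n=E\cap D_n\cap H_n$ and $x_{n+1}=\mathfrak m(Q_n)$.

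*Step* 3. Select a closed convex set $D_{n+1}\supset S$ with $x_{n+1}=\mathfrak m(D_{n+1})$ (the *base*).

*Step* 4. Increase $n$ by one and return to Step 1.

**DEFINITION 1.1.** The bases are *inclusive* if $Q_n\subset D_{n+1}$ for every $n$. They are *instantaneous* if, in addition,

$$(\forall n\ge1)\quad D_n=\{x\in\mathcal X\mid\langle x-x_n,t_n\rangle\ge0\},\quad\text{where } t_n\in\partial J(x_n).\tag{1.2}$$

All the bases constructed in [4] are inclusive. They are either instantaneous or *cumulative*, that is, obtained from $Q_n$ by dropping some of the cuts that are inactive at $x_{n+1}$.

An orbit $(x_n)_{n\ge0}$ is *tight* if $\overline{\lim}_k\,g_i(x_{n_k})\le0$ whenever $(n_k)_{k\ge0}$ is increasing and $i\in\bigcap_kI_{n_k}$. An index $i$ is *regular* if, for some $M_i$, it occurs in every run of $M_i$ consecutive blocks. The control $(I_n)_{n\ge0}$ is *admissible* if every index is regular, and *chaotic* if every index occurs infinitely often.

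The main theorem of [4], Theorem 3.1, states that tight orbits converge strongly to $\overline x$ under admissible control. Its second part treats coercive controls, which follow the most violated constraints. Chaotic control is covered only if the orbit is already known to have at most one weak cluster point [4, Prop. 3.3].

Later deterministic block-iterative methods of Haugazeau type, such as those in [3] and [5], retain bounded return times. The closest recent advance is due to Madariaga [15]. He proves almost sure convergence for best approximation in a Hilbert space when the indices are drawn from a fixed distribution, independently of the past iterates. Nonperiodic orders have also been treated for Dykstra's algorithm [11], which stores one auxiliary vector per set. For feasibility problems, chaotic control is well understood under finite-dimensionality, interiority, or regularity assumptions [1], [2], [13], [17]. Those analyses rest on Fejér monotonicity, which is not available for Algorithm 1.1.

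If every cut is retained, then $x_m\in D_n$ for all $m\ge n$ and the orbit is a Cauchy sequence, so chaotic control presents no difficulty. Once cuts are dropped or aggregated, this comparison is guaranteed only for consecutive iterates. The orbit may then drift far, by small steps, between two activations of a constraint.

Our purpose is to remove the bound on the return times from [4, Thm. 3.1(i)] for any finite set of constraints, and hence for all of them when $I$ is finite. The algorithm is left unchanged, and nothing is assumed about the number of cluster points. Theorem 3.1 does this in reflexive spaces, under standard constraint qualifications and a metric form of tightness. Theorem 3.2 does it in $\mathbb R^N$, for instantaneous bases and almost every linear perturbation of $J$, with no qualification on the sets. To our knowledge, both results are new even for Haugazeau's original algorithm.

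Section 2 contains notation and two auxiliary facts. The convergence theorems are proved in section 3 and applied to concrete methods in section 4. Section 5 gives a rate that is independent of the order of activation, followed by two counterexamples.

## 2. Preliminaries.

### 2.1. Notation, definitions, and basic facts.

We denote by $\langle\cdot,\cdot\rangle$ the pairing of $\mathcal X$ with its dual, by $B(z,\rho)$ a closed ball, by $A^\circ$ the interior of a set $A$, and by $d(\cdot,A)$ the distance to $A$. The function $\iota_A$ equals $0$ on $A$ and $+\infty$ elsewhere. The Fenchel conjugate of $f$ is $f^*$. Continuity of $J$ at a point includes finiteness there.

A *polyhedron* is an intersection of finitely many closed half-spaces, $\mathcal X$ itself being allowed. A *generalized polyhedron* is the intersection of a polyhedron with a closed affine subspace.

Following [2], a finite family $(R_i)$ of closed convex sets with a common point is *innately boundedly regular* if, for every subfamily $(R_i)_{i\in F}$ and every bounded sequence $(y_k)$,

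$$\max_{i\in F}d(y_k,R_i)\to0\quad\Rightarrow\quad d\Big(y_k,\bigcap_{i\in F}R_i\Big)\to0.$$

Every such finite family in $\mathbb R^N$ has this property, by compactness. Families of polyhedra have it in any Banach space, by Hoffman's error bound [10] applied in a finite-dimensional quotient.

The first lemma goes back to Ostrowski [16].

**LEMMA 2.1.** *A relatively compact sequence $(y_n)$ in $\mathcal X$ that satisfies $y_{n+1}-y_n\to0$ and has only countably many strong cluster points converges strongly.*

*Proof.* The set $A$ of cluster points is compact and $d(y_n,A)\to0$. If $A$ were the union of two disjoint nonempty compact sets, the sequence would eventually be unable to pass from a small neighborhood of one to a small neighborhood of the other. Thus $A$ is connected. A countable connected subset of a metric space has at most one point. $\square$

### 2.2. On differences of subdifferentials.

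The next fact belongs to the circle of results of Ewald, Larman, and Rogers [6], Pavlica and Zajíček [18], and Fu, Pokorný, and Rataj [7, section 3], and we claim no novelty for it. Since we need it for extended-valued functions, we give a proof, which adapts the cap covering technique of [6].

**LEMMA 2.2.** *Let $f,g\colon\mathbb R^N\to\,]-\infty,+\infty]$ be proper, convex, and lower semicontinuous. For Lebesgue almost every $v\in\mathbb R^N$, the set $\{y\mid v\in\partial f(y)-\partial g(y)\}$ is countable.*

*Proof.* We may assume $\operatorname{dom}f\cap\operatorname{dom}g\ne\varnothing$. Add $\|\cdot\|^2/2$ to both functions, which does not change $\partial f-\partial g$. Then $\partial f$ and $\partial g$ are strongly monotone with constant $1$, and $\varphi=(f+g)^*$ is finite on $\mathbb R^N$.

Fix an integer $\beta\ge1$. Let $\Gamma$ be the set of triples $(y,t,q)$ with $t\in\partial f(y)\cap B(0,\beta)$ and $q\in\partial g(y)\cap B(0,\beta)$. For such a triple, $s=t+q$ satisfies

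$$y\in\partial\varphi(s)\quad\text{and}\quad\varphi(s)=f^*(t)+g^*(q).\tag{2.1}$$

It suffices to show that $Y(v)=\{y\mid(y,t,q)\in\Gamma\text{ for some }t,q\text{ with }t-q=v\}$ is finite for almost every $v$.

Fix $\varepsilon>0$ and put

$$\Delta_s(h)=\varphi(s+h)+\varphi(s-h)-2\varphi(s),\qquad W(s)=\{h\in B(0,\beta)\mid\Delta_s(h)\le\varepsilon\}.$$

The function $\Delta_s$ is convex, even, nonnegative, and zero at $0$. Hence $W(s)$ is a compact convex symmetric neighborhood of $0$. Let $r=s+h_0$ with $h_0\in W(s)/2$. Convexity of $\varphi$ gives

$$\Delta_r(h/2)\le\Delta_s(h_0+h/2)+\Delta_s(h_0-h/2),\qquad\Delta_s(h/2)\le\tfrac12\Delta_r(h)+\Delta_s(h_0).$$

The first right-hand side is at most $2\varepsilon$ for $h\in W(s)$, and the second is at most $\varepsilon$ for $h\in W(r)$. Therefore

$$W(s)\subset4W(r)\quad\text{and}\quad W(r)\subset2W(s).\tag{2.2}$$

Choose a maximal family of triples $(y_j,t_j,q_j)\in\Gamma$ such that, with $s_j=t_j+q_j$, the sets $s_j+W(s_j)/18$ are pairwise disjoint. These sets have nonempty interior and lie in $B(0,3\beta)$. The family is thus countable, and

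$$\sum_j\operatorname{vol}W(s_j)\le18^N\operatorname{vol}B(0,3\beta).\tag{2.3}$$

Take $(y,t,q)\in\Gamma$ and set $s=t+q$. By maximality, $s+W(s)/18$ meets some $s_j+W(s_j)/18$. Applying (2.2) at a common point gives $W(s)\subset8W(s_j)$, whence $s-s_j\in W(s_j)/2$. We claim that

$$\|y-y_j\|^2\le\varepsilon\quad\text{and}\quad t-q\in t_j-q_j+6W(s_j).\tag{2.4}$$

Put $a=t-t_j$, $b=q-q_j$, and $\psi(h)=\varphi(s_j+h)-\varphi(s_j)-\langle y_j,h\rangle$. Then $\psi$ is convex and nonnegative, and $\Delta_{s_j}(h)=\psi(h)+\psi(-h)$. Since $y-y_j\in\partial\psi(a+b)$ and $2(a+b)\in W(s_j)$,

$$\langle y-y_j,a+b\rangle\le\psi(2(a+b))-\psi(a+b)\le\varepsilon.$$

By strong monotonicity, $\langle y-y_j,a\rangle$ and $\langle y-y_j,b\rangle$ therefore both lie between $\|y-y_j\|^2$ and $\varepsilon$. Next, (2.1), the inequality $\varphi(t+q_j)\le f^*(t)+g^*(q_j)$, and the relation $y\in\partial f^*(t)$ yield

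$$\psi(a)\le f^*(t)-f^*(t_j)-\langle y_j,a\rangle\le\langle y-y_j,a\rangle\le\varepsilon.$$

Likewise $\psi(b)\le\varepsilon$. Moreover $\psi(-a-b)\le\varepsilon$, because $a+b\in W(s_j)$. Writing $(a-b)/3=\frac23a+\frac13(-a-b)$, and similarly with $a$ and $b$ interchanged, we get $\Delta_{s_j}((a-b)/3)\le2\varepsilon$. As $\|a-b\|\le4\beta$, it follows that $(a-b)/6\in W(s_j)$. This proves (2.4).

Let $\nu_\varepsilon(v)$ be the number of indices $j$ with $v\in t_j-q_j+6W(s_j)$. By (2.3), $\int\nu_\varepsilon\le108^N\operatorname{vol}B(0,3\beta)$. By (2.4), points of $Y(v)$ that are more than $2\sqrt\varepsilon$ apart give rise to different such indices. Hence $Y(v)$ is finite whenever $\underline{\lim}_l\,\nu_{1/l}(v)<+\infty$. By Fatou's lemma, this holds almost everywhere. $\square$

## 3. Convergence analysis.

We first record some elementary properties of the orbits; compare [4, Prop. 3.1].

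**PROPOSITION 3.1.** *Every orbit of Algorithm 1.1 has the following properties.*

(i) *It lies in $C$, and $(J(x_n))_{n\ge0}$ is nondecreasing with limit $J_\infty\le\overline J$.*

(ii) *For every $n$ and every $y\in C\cap D_n$, we have $2c(\|y-x_n\|)\le J(y)-J(x_n)$.*

(iii) *$d(x_n,H_n)\le\|x_{n+1}-x_n\|\to0$.*

(iv) *If $J_\infty=\overline J$, and in particular if one weak cluster point lies in $S$, then $x_n\to\overline x$.*

*Proof.* (i) follows from $S\subset Q_n\subset E\cap D_n$. (ii): The midpoint of $x_n$ and $y$ lies in $D_n$, so its value is at least $J(x_n)$; now apply (1.1). (iii): Note that $x_{n+1}\in H_n$ and take $y=x_{n+1}$ in (ii). (iv): Take $y=\overline x$ in (ii). A weak cluster point $x\in S$ satisfies $\overline J\le J(x)\le J_\infty$ by (A1). $\square$

The next estimate compares iterates that may be arbitrarily far apart in time.

**PROPOSITION 3.2.** *Suppose that the bases are inclusive. Let $n\le m$, and let $y\in C\cap D_n$ belong to $H_l$ whenever $n\le l<m$. Then*

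$$2c\big(\|x_m-x_n\|/2\big)\le J(y)-J(x_n).$$

*Proof.* For $n\le l<m$, the relation $y\in D_l$ implies $y\in Q_l\subset D_{l+1}$. Hence $y\in D_m$. By Proposition 3.1(i)–(ii), both $2c(\|y-x_n\|)$ and $2c(\|y-x_m\|)$ are at most $J(y)-J(x_n)$. One of these two distances is at least $\|x_m-x_n\|/2$. $\square$

From now on $K$ is a finite subset of $I$, and we assume that $0\notin I$. We put

$$K_0=K\cup\{0\},\qquad S_0=E\cap\bigcap_{i\in I\smallsetminus K}S_i,\qquad S_F=\bigcap_{i\in F}S_i\quad(F\subset K_0).$$

Thus $S_{K_0}=S$.

**DEFINITION 3.1.** The control is *$K$-chaotic* if it is chaotic and every index outside $K$ is regular.

For $K=\varnothing$ this is admissible control. If $I$ is finite and $K=I$, it is unrestricted chaotic control, and $S_0=E$.

**DEFINITION 3.2.** An orbit is *metrically tight* if

$$d(x_n,S_0)\to0\quad\text{and}\quad\max_{i\in I_n\cap K}d(x_n,S_i)\to0,$$

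where the maximum over the empty set is $0$.

When $K=I$, the first condition is automatic, and criteria for the second are given in Proposition 4.1. In finite dimension, nothing beyond tightness is required.

**PROPOSITION 3.3.** *If $\mathcal X=\mathbb R^N$, every tight orbit generated under $K$-chaotic control is metrically tight.*

*Proof.* By tightness and (A3), every cluster point along the activation times of an index $i$ lies in $S_i$. Since the orbit is bounded and $K$ is finite, this gives the second condition. Now let $x_{n_k}\to x$ and $i\notin K$. There are activation times $p_k$ of $i$ with $0\le p_k-n_k<M_i$, and $x_{p_k}\to x$ by Proposition 3.1(iii). Thus $x\in S_i$. Every cluster point therefore lies in $S_0$, which gives the first condition. $\square$

Given $F\subset K_0$, we call a subsequence $(x_{n_k})$ with $n_k\ge1$ an *$F$-suborbit* if $d(x_{n_k},S_i)$ converges for each $i\in K_0$ and the limit is zero exactly for $i\in F$. Every subsequence of a metrically tight orbit contains an $F$-suborbit for some $F$, and then $0\in F$.

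The following proposition is the core of the analysis. The device of waiting for the first activation of a constraint outside $F$ comes from the Fejér monotone theory of chaotic iterations; see, e.g., [1], [2]. Here Proposition 3.2 takes the place of Fejér monotonicity.

**PROPOSITION 3.4.** *Consider a metrically tight orbit generated with inclusive bases under $K$-chaotic control, and suppose that it does not converge strongly to $\overline x$. Then every $F$-suborbit satisfies*

$$\underline{\lim}_k\ \inf J(D_{n_k}\cap S_F)>J_\infty.\tag{3.1}$$

*Proof.* The suborbit has a weak cluster point, which lies in $S_F$. Proposition 3.1(iv) therefore gives $F\ne K_0$ and $J_\infty<\overline J$. Put

$$\delta=\min_{i\in K\smallsetminus F}\lim_kd(x_{n_k},S_i)>0,\qquad\eta=\min\{\overline J-J_\infty,\ c(\delta/4)\}>0.$$

Suppose that (3.1) fails. Then we can choose $n=n_k$ and $y\in D_n\cap S_F$ such that $J(y)<J_\infty+\eta$, $J(x_n)>J_\infty-\eta$, and

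$$d(x_n,S_i)>\frac{3\delta}4\quad(i\in K\smallsetminus F),\qquad d(x_l,S_i)<\frac\delta4\quad(l\ge n,\ i\in I_l\cap K).\tag{3.2}$$

Since $y\in S_0\subset E$ and $J(y)<\overline J\le J(u)$, we have $y\in C$.

The control being chaotic, there is a first $m\ge n$ such that $I_m$ contains an index $i\in K\smallsetminus F$. For $n\le l<m$ we have $y\in S_F\subset H_l$. Proposition 3.2 gives $c(\|x_m-x_n\|/2)<\eta\le c(\delta/4)$, so that $\|x_m-x_n\|<\delta/2$. Consequently

$$d(x_n,S_i)\le\|x_n-x_m\|+d(x_m,S_i)<3\delta/4,$$

which contradicts (3.2). $\square$

We can now prove the first main result.

**THEOREM 3.1.** *Let $K\subset I$ be finite, and let $(x_n)_{n\ge0}$ be a metrically tight orbit of Algorithm 1.1 generated under $K$-chaotic control. Suppose that one of the following holds.*

(i) *The bases are inclusive and $S^\circ\cap\operatorname{dom}J\ne\varnothing$.*

(ii) *The bases are instantaneous, and $J$ is continuous at a point $z\in S$ that is interior to all but at most one of the sets $(S_i)_{i\in K_0}$.*

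(iii) *The bases are instantaneous, $J$ is continuous at a point $z\in S$, and $S_i=R_i\cap G_i$ for every $i\in K_0$. Here each $G_i$ is convex with $z\in G_i^\circ$, and $(R_i)_{i\in K_0}$ is an innately boundedly regular family of generalized polyhedra (for instance, a family of polyhedra).*

*Then $x_n\to\overline x$.*

*Proof.* Suppose not, so that Proposition 3.4 applies.

(i): Take $z\in\operatorname{dom}J$ and $\rho>0$ with $B(z,\rho)\subset S$. Take also an $F$-suborbit and $\theta\in\,]0,1[$. The point $y_k=(1-\theta)x_{n_k}+\theta z$ lies in $D_{n_k}$, and $J(y_k)\le(1-\theta)J_\infty+\theta J(z)$. For $i\in F$, choose $q_k\in S_i$ with $q_k-x_{n_k}\to0$. For large $k$,

$$y_k\in(1-\theta)q_k+\theta B(z,\rho)\subset S_i.$$

The left-hand side of (3.1) is thus at most $(1-\theta)J_\infty+\theta J(z)$. Letting $\theta\downarrow0$ gives a contradiction.

(ii) and (iii): In case (ii), put $(R_j,G_j)=(S_j,\mathcal X)$ for the exceptional index $j$, if there is one, and $(R_i,G_i)=(\mathcal X,S_i)$ for the other indices. In both cases, $(R_i)_{i\in K_0}$ is then innately boundedly regular. Write $R_F=\bigcap_{i\in F}R_i$.

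Choose $\rho>0$ and $\mu\in\mathbb R$ such that $B(z,\rho)\subset\bigcap_{i\in K_0}G_i$ and $J\le\mu$ on $B(z,\rho)$. For $n\ge1$, put $\ell_n(w)=\langle w-x_n,t_n\rangle$, so that $\ell_n\ge0$ on $S$. For $\|h\|\le\rho$,

$$\langle h,t_n\rangle\le\ell_n(z+h)\le J(z+h)-J(x_n)\le\mu-J(x_0).\tag{3.3}$$

Hence $(t_n)$ is bounded. We proceed in three steps.

*Step 1. Every $F$-suborbit satisfies*

$$(\forall r>0)\quad\overline{\lim}_k\ \sup\ell_{n_k}\big(R_F\cap B(z,r)\big)\le0.\tag{3.4}$$

Let $w\in R_F\cap B(z,r)$ and $\lambda=\min\{1,\rho/(2r)\}$. The point $w'=z+\lambda(w-z)$ lies in $R_F\cap B(z,\rho/2)$, and

$$\ell_n(w')=\lambda\ell_n(w)+(1-\lambda)\ell_n(z)\ge\lambda\ell_n(w).\tag{3.5}$$

It is therefore enough to treat $r=\rho/2$. If (3.4) fails for this radius, then along a subsequence there are points $w_k\in R_F\cap B(z,\rho/2)$ with $\ell_{n_k}(w_k)\ge\alpha>0$. By regularity, there are points $p_k\in R_F$ with $p_k-x_{n_k}\to0$.

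Fix $\theta\in\,]0,1[$ and put $y_k=(1-\theta)p_k+\theta w_k\in R_F$. For any sequence $(q_k)$ with $q_k-x_{n_k}\to0$, we have $y_k\in(1-\theta)q_k+\theta B(z,\rho)$ for large $k$. Taking $q_k\in S_i$ shows that $y_k\in G_i$ for each $i\in F$, and hence that $y_k\in S_F$. Taking $q_k=x_{n_k}$ shows that $J(y_k)\le(1-\theta)J_\infty+\theta\mu$. Finally,

$$\ell_{n_k}(y_k)\ge\theta\alpha-\|p_k-x_{n_k}\|\,\|t_{n_k}\|\ge0$$

for large $k$, that is, $y_k\in D_{n_k}$. Since $\theta$ is arbitrary, this contradicts (3.1).

*Step 2.* Given a nonempty set $L$, call a subsequence $(x_{n_k})$ *$L$-flat* if $d(x_{n_k},L)\to0$ and $\ell_{n_k}\to0$ uniformly on bounded subsets of $L$. *There is a finite family $\mathcal L$ such that every subsequence of the orbit contains an $L$-flat subsequence for some $L\in\mathcal L$.*

We may start from an $F$-suborbit, for which $d(x_{n_k},R_F)\to0$.

Suppose first that we are in case (ii) and $j\in F$. Take $L=R_F=S_j$. By (3.4), $0\le\ell_{n_k}(z)\to0$. The point $w'$ in (3.5) now belongs to $S$, so that $\lambda\ell_{n_k}(w)\ge-(1-\lambda)\ell_{n_k}(z)$. Together with (3.4), this shows that the suborbit is $L$-flat.

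In all other cases $R_F$ is a generalized polyhedron. Fix once and for all a representation

$$R_F=\{x\in V\mid\langle x,a_s\rangle\le b_s,\ 1\le s\le p\},$$

with $V$ a closed affine subspace. Pass to a subsequence along which every $\langle x_{n_k},a_s\rangle$ converges. Let $A$ be the set of indices $s$ for which the limit is $b_s$; the other limits are smaller than $b_s$. Put

$$L=\{x\in V\mid(\forall s\in A)\ \langle x,a_s\rangle=b_s\}.$$

On the vector space $V-V$, the map $h\mapsto(\langle h,a_s\rangle)_{s\in A}$ has finite-dimensional, hence closed, range and a bounded right inverse on that range. Since $d(x_{n_k},V)\to0$, it follows that $L\ne\varnothing$ and that there are points $q_k\in L$ with $q_k-x_{n_k}\to0$.

For some $\tau>0$ and all large $k$, we have $q_k\pm h\in R_F$ whenever $h\in L-L$ and $\|h\|\le\tau$. Since $\ell_{n_k}(q_k)\to0$, (3.4) forces the norm of the restriction of $t_{n_k}$ to $L-L$ to tend to $0$. The subsequence is therefore $L$-flat. There are finitely many pairs $(F,A)$, so only finitely many sets $L$ occur.

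*Step 3. For fixed $L$, all $L$-flat subsequences converge strongly to the same point.*

Let $(x_{n_k})$ and $(x_{m_k})$ be $L$-flat. Since $(t_n)$ is bounded, $\ell_{n_k}(x_{m_k})\to0$. The subgradient inequality at $x_{n_k}$, applied to the midpoint, combines with (1.1) to give

$$2c(\|x_{m_k}-x_{n_k}\|)\le J(x_{m_k})-J(x_{n_k})-\ell_{n_k}(x_{m_k})\to0.$$

Hence $x_{m_k}-x_{n_k}\to0$. Subsequences of an $L$-flat sequence are $L$-flat. Thus every $L$-flat sequence is a Cauchy sequence, and its limit depends only on $L$.

By Steps 2 and 3, the orbit is relatively compact and has finitely many strong cluster points. By Lemma 2.1 and Proposition 3.1(iii), it converges strongly. Metric tightness and chaotic control place the limit in $S$. Proposition 3.1(iv) then gives $x_n\to\overline x$, a contradiction. $\square$

The geometric condition in (ii) is that of Gubin, Polyak, and Raik [8]. If $S_0$ is taken as the exceptional set, no interiority is required of the regularly activated constraints. The second main result imposes no qualification on any of the sets.

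**THEOREM 3.2.** *Let $\mathcal X=\mathbb R^N$, let (A1) and (A3) hold, and suppose that $J$ is continuous at a point $z\in S$. Fix a closed convex set $E\supset S$ and put $J_v=J-\langle\cdot,v\rangle$. There is a Lebesgue null set $Z$, depending only on $J$, $E$, and $(S_i)_{i\in I}$, with the following property.*

*Let $v\notin Z$ be such that $J_v$ satisfies (A2) with the set $E$, and let $K\subset I$ be finite. Then every tight orbit of Algorithm 1.1 for $J_v$, generated with instantaneous bases under $K$-chaotic control, converges to the minimizer of $J_v$ over $S$.*

*Proof.* As $K$ ranges over the finite subsets of $I$ and $F$ over the subsets of $K_0$ containing $0$, only countably many sets $S_F$ arise. By Lemma 2.2, there is a null set $Z$ such that

$$\Sigma(v)=\bigcup_{K,F}\big\{y\mid v\in\partial J(y)-\partial\iota_{S_F}(y)\big\}$$

is countable for every $v\notin Z$.

Take $v$ and an orbit as in the statement, and suppose that the conclusion fails. By Proposition 3.3, Proposition 3.4 applies to $J_v$, with $J_\infty=\lim_nJ_v(x_n)$. The subgradients $t_n\in\partial J_v(x_n)$ are bounded, because (3.3) uses only continuity at $z$.

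Let $y$ be a cluster point of the orbit. Choose $(n_k)$ such that $x_{n_k}\to y$ and $t_{n_k}\to t$. This is an $F$-suborbit with $F=\{i\in K_0\mid y\in S_i\}$. Moreover,

$$t+v\in\partial J(y),\qquad J_v(y)\le J_\infty,\qquad\langle z-y,t\rangle\ge0.$$

We claim that $t\in\partial\iota_{S_F}(y)$. Otherwise, $\langle w-y,t\rangle>0$ for some $w\in S_F$. Replacing $w$ by $z+\lambda(w-z)$ with $\lambda>0$ small, we may also assume that $w\in\operatorname{dom}J$. For $\theta\in\,]0,1[$, the point $y_\theta=(1-\theta)y+\theta w$ lies in $S_F$, and

$$\langle y_\theta-x_{n_k},t_{n_k}\rangle\to\theta\langle w-y,t\rangle>0.$$

Thus $y_\theta\in D_{n_k}\cap S_F$ for large $k$. Since $J_v(y_\theta)\le(1-\theta)J_\infty+\theta J_v(w)$, letting $\theta\downarrow0$ contradicts (3.1). This proves the claim.

It follows that $v=(t+v)-t\in\partial J(y)-\partial\iota_{S_F}(y)$. All cluster points therefore lie in the countable set $\Sigma(v)$, and the orbit converges by Lemma 2.1. Its limit lies in $S$ by metric tightness and chaotic control. Proposition 3.1(iv) now yields a contradiction. $\square$

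The same set $Z$ serves for all controls and all cuts. In particular, these may be chosen adaptively, with knowledge of $v$ and of the iterates.

## 4. Examples.

Throughout this section, $I$ is finite and $K=I$.

### 4.1. Exact-constraint cuts and surrogate cuts.

**PROPOSITION 4.1.** *An orbit is metrically tight in each of the following cases.*

(i) *There is $\kappa>0$ such that*

$$(\forall n\ge0)\quad\max_{i\in I_n}d(x_n,S_i)\le\kappa\,d(x_n,H_n).\tag{4.1}$$

(ii) *The orbit is tight, and each $g_i$ is convex and takes a negative value.*

*Proof.* (i) follows from Proposition 3.1(iii). (ii): Let $g_i(z_i)<0$. If $0<g_i(x)<+\infty$, convexity along the segment $[x,z_i]$ gives $d(x,S_i)\le g_i(x)\|x-z_i\|/|g_i(z_i)|$. The conclusion follows because the orbit is bounded. $\square$

The exact-constraint cuts $H_n=S_{\mathrm i(n)}$, with $I_n=\{\mathrm i(n)\}$, satisfy (4.1) with $\kappa=1$. The surrogate cuts of [4, Prop. 4.4] aggregate projections onto supersets $S_{i,n}\supset S_i$. For fixed parameters $\delta,\varepsilon\in\,]0,1[$, they satisfy $d(x_n,H_n)\ge\delta\varepsilon\max_{i\in I_n}d(x_n,S_{i,n})$ by [4, (4.12)]. Hence they satisfy (4.1) when $S_{i,n}=S_i$.

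**THEOREM 4.1.** *Suppose that $I$ is finite, that the functions $g_i$ are continuous and convex, and that $\max_{i\in I}g_i(z)<0$ for some $z\in\operatorname{dom}J$. Then every tight orbit generated with inclusive bases under chaotic control converges strongly to $\overline x$.*

*Proof.* Combine Proposition 4.1(ii) with Theorem 3.1(i). $\square$

This applies to all four realizations of Algorithm 1.1 given in [4, Algorithms 6.1–6.4]. It includes the cutting plane method that drops every inactive cut at every iteration.

### 4.2. Projection onto an intersection of convex sets.

Let $\mathcal X$ be a Hilbert space and let $P_A$ be the projector onto a closed convex set $A$. Put $H(x,y)=\{h\mid\langle h-y,x-y\rangle\le0\}$. Haugazeau's algorithm [9] for computing $P_Sw$ is

$$x_0=w,\qquad x_{n+1}=P_{H(w,x_n)\cap H(x_n,\,P_{S_{\mathrm i(n)}}x_n)}\,w.\tag{4.2}$$

**THEOREM 4.2.** *Let $(S_i)_{i\in I}$ be a finite family of closed convex sets with $S\ne\varnothing$, and let $(\mathrm i(n))_{n\ge0}$ take each value in $I$ infinitely often. The sequence (4.2) converges strongly to $P_Sw$ in each of the following cases.*

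(i) *Some point of $S$ is interior to all but at most one of the sets.*

(ii) *Some point of $S$ is interior to every set that is not a polyhedron.*

(iii) *The sets form an innately boundedly regular family of closed affine subspaces.*

(iv) *$\mathcal X=\mathbb R^N$, and some point of $S$ lies in the relative interior of every set that is not a polyhedron.*

(v) *$\mathcal X=\mathbb R^N$, and $w$ lies outside a null set that depends only on $(S_i)_{i\in I}$.*

*Proof.* Iteration (4.2) is Algorithm 1.1 with $E=\mathcal X$, objective $\|\cdot\|^2/2-\langle\cdot,w\rangle$, $g_i=d(\cdot,S_i)$, and instantaneous bases. It satisfies (4.1) with $\kappa=1$, so it is both metrically tight and tight.

Case (i) is Theorem 3.1(ii). Cases (ii)–(iv) follow from Theorem 3.1(iii). For a polyhedron, or an affine subspace in (iii), take $(R_i,G_i)=(S_i,\mathcal X)$. For the remaining sets in (ii), take $(R_i,G_i)=(\mathcal X,S_i)$. For the remaining sets in (iv), take $R_i=\operatorname{aff}S_i$ and $G_i=S_i+(R_i-R_i)^\perp$. Case (v) is Theorem 3.2 with $J=\|\cdot\|^2/2$ and $v=w$. $\square$

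### 4.3. Comments.

The proof of Theorem 4.2 also covers the parallel method [4, Algorithm 6.5] with exact projections. In $\mathbb R^N$, it covers every tight implementation of that method, by Proposition 3.3.

The results hold for each control sequence separately. Under their hypotheses, they therefore give almost sure convergence for any random selection rule that activates every index infinitely often with probability one. Neither independence nor a fixed distribution is needed. On the other hand, [15] allows uncountable families, and neither [15] nor [4, Thm. 3.1] requires a qualification. Those aspects of the earlier results are not subsumed by ours.

## 5. Further results.

### 5.1. A rate independent of the order.

Under Slater's condition, the error can be bounded in terms of the number of completed sweeps through the constraints, however long these sweeps are.

**THEOREM 5.1.** *Suppose that $I$ has $m$ elements, that the bases are inclusive, and that (4.1) holds. Suppose also that $c(\tau)=\sigma\tau^2$ and that $B(z,\rho)\subset S$, where $\sigma,\rho>0$ and $z\in C$. Let $0=n_0<n_1<\cdots$ satisfy $\bigcup_{n_k\le n<n_{k+1}}I_n=I$ for every $k$. Then*

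$$(\forall k\ge1)\quad2\sigma\|x_{n_k}-\overline x\|^2\le\overline J-J(x_{n_k})\le\Gamma\,k^{-1/(2^m-1)},$$

*where $\Gamma$ depends only on $m$, $\sigma$, $\kappa$, $\rho$, and $\mu=J(z)-J(x_0)$.*

*Proof.* The first inequality is Proposition 3.1(ii). For the second, put $e_k=\overline J-J(x_{n_k})$. Fix $k$ and write $n=n_k$ and $\gamma=e_k-e_{k+1}\le\mu$.

Suppose that $d(x_n,S_i)\le\delta$ for all $i$ in a set $F\subset I$. Put $\theta=\delta/(\rho+\delta)$ and $y=(1-\theta)x_n+\theta z$. As in the proof of Theorem 3.1(i),

$$y\in C\cap D_n\cap\bigcap_{i\in F}S_i\quad\text{and}\quad J(y)-J(x_n)\le\mu\delta/\rho.\tag{5.1}$$

By Proposition 3.2, $\|x_l-x_n\|\le\sqrt{2\mu\delta/(\sigma\rho)}$ as long as the blocks $I_n,\dots,I_{l-1}$ are contained in $F$. In addition, (4.1) and Proposition 3.1 give $d(x_l,S_i)\le\kappa\sqrt{\gamma/(2\sigma)}$ for $n\le l<n_{k+1}$ and $i\in I_l$.

List the indices as $i_1,\dots,i_m$ in the order of their first activation in the sweep, breaking ties arbitrarily. Define a nondecreasing sequence by

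$$\delta_0=0,\qquad\delta_j=\kappa\sqrt{\gamma/(2\sigma)}+\sqrt{2\mu\delta_{j-1}/(\sigma\rho)}.$$

Induction with $F=\{i_1,\dots,i_{j-1}\}$ gives $d(x_n,S_{i_j})\le\delta_j$. Put $p=2^m$. Since $\gamma\le\mu$, (5.1) with $F=I$ yields $e_k\le\mu\delta_m/\rho\le\Gamma_1\gamma^{1/p}$, where $\Gamma_1>0$ depends only on the listed constants. If $e_{k+1}>0$, convexity of $\tau\mapsto\tau^{1-p}$ then gives

$$e_{k+1}^{1-p}-e_k^{1-p}\ge(p-1)\,e_k^{-p}\,\gamma\ge(p-1)\Gamma_1^{-p}.$$

Summation over $k$ completes the proof. $\square$

We do not claim that this exponent is optimal.

### 5.2. Divergent orbits.

In both examples, $J=\|\cdot\|^2/2$, $E=\mathcal X$, $g_i=d(\cdot,S_i)$, and the bases are instantaneous. Thus $x_0=0$, and the base at an iterate $w$ is $D(w)=\{x\mid\langle x-w,w\rangle\ge0\}$. If $w\in S_i$, an iteration with the cut $S_i$ changes neither the iterate nor the base. We call such an iteration *idle*.

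The first example shows that $K$ cannot be taken infinite in Theorem 3.1.

**EXAMPLE 5.1.** *There are countably many half-planes in $\mathbb R^2$ with $S^\circ\ne\varnothing$ that admit a divergent tight orbit with exact-constraint cuts under chaotic control.*

*Proof.* For $n\ge1$, put $\theta_n=(\pi/6)\sin(\ln n)$ and $u_n=(\cos\theta_n,\sin\theta_n)$. Put $r_1=1$ and $r_{n+1}=r_n/\cos(\theta_{n+1}-\theta_n)$. Since $\theta_{n+1}-\theta_n=O(1/n)$, the sequence $(r_n)$ has a finite limit $r$. Since $(\theta_n)$ is not eventually constant, $r_n<r$ for all $n$.

Let $w_n=r_nu_n$ and $S_n=D(w_n)$. All these half-planes contain $B((4r,0),r)$. The cut $S_1$ takes $0$ to $w_1$. Since $w_{n+1}\in S_n$, the cut $S_{n+1}$ takes $w_n$ to $w_{n+1}$. Before that step, insert one idle iteration for each $i\le n$ with $w_n\in S_i$.

For every $i$, the point $ru_i\in S_i^\circ$ is a cluster point of $(w_n)$. Hence the control is chaotic and the orbit diverges. The orbit is tight because all activations of an index after the first are idle. $\square$

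The second example shows that the qualifications in Theorem 3.1 cannot be omitted, and that $Z$ cannot always be taken empty in Theorem 3.2. Its cuts are half-spaces, but we do not claim that they arise from exact projections as in (4.2).

**EXAMPLE 5.2.** *There are a compact convex set and two half-spaces in $\mathbb R^4$, with a common point, that admit a divergent tight orbit under chaotic control.*

*Proof.* Let $T$ be the unit circle of $\mathbb R^2\times\{0\}\subset\mathbb R^3$. With $\theta_n=\ln n$ and $\phi_n=n^{-1/4}$, put

$$u_n=(\cos\phi_n\cos\theta_n,\ \cos\phi_n\sin\theta_n,\ \sin\phi_n),\qquad r_n=\prod_{k\ge n}\langle u_k,u_{k+1}\rangle,\qquad y_n=r_nu_n.$$

Since $\|u_{n+1}-u_n\|=O(1/n)$, we have $1-r_n=O(1/n)$, whereas $1-\cos\phi_n\sim n^{-1/2}/2$. Fix $n_0$ such that $0<\cos\phi_n<r_n<1$ for $n\ge n_0$. For these $n$,

$$\langle y_{n+1}-y_n,y_n\rangle=0\quad\text{and}\quad\max_{y\in T}\langle y-y_n,y_n\rangle=r_n(\cos\phi_n-r_n)<0.\tag{5.2}$$

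The set of cluster points of $(y_n)$ is $T$.

Put $z=(0,0,0,1)$, and define $\Lambda\colon\mathbb R^3\to\mathbb R^4$ by $\Lambda y=(y,\|y\|^2)/(1+\|y\|^2)$. Direct computation gives

$$\langle z-\Lambda y,\Lambda y\rangle=0,\qquad\langle\Lambda y'-\Lambda y,\Lambda y\rangle=\frac{\langle y'-y,y\rangle}{(1+\|y\|^2)(1+\|y'\|^2)}.\tag{5.3}$$

Let $w_n=\Lambda y_n$ and $b=r_{n_0}^2$. Choose $e\in T$ orthogonal to $y_{n_0}$, and put $a_\pm=(y_{n_0}\pm e,\,b)$. The sets

$$S_1=\operatorname{conv}\big(\Lambda(T)\cup\{z\}\big),\qquad S_2=\{x\mid\langle x,a_+\rangle\ge b\},\qquad S_3=\{x\mid\langle x,a_-\rangle\ge b\}$$

all contain $z$.

Take $H_0=S_2$, which gives $D_1=S_2$, and then $H_1=S_3$. The point $w_{n_0}$ lies on the boundaries of both half-spaces and is a positive multiple of $a_++a_-$. Hence $x_2=w_{n_0}$.

Suppose that the current iterate is $w_n$, with $n\ge n_0$. For $\alpha>0$, consider

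$$H=\{x\mid\langle x-w_{n+1},\,w_{n+1}-\alpha w_n\rangle\ge0\}.$$

By (5.2) and (5.3), $\langle w_{n+1}-w_n,w_n\rangle=0$ and $z\in H$. The same formulas show that $\langle x-w_{n+1},w_n\rangle$ has a negative maximum over $\Lambda(T)$. Thus $H\supset S_1$ for large $\alpha$. The point $w_{n+1}$ lies on the boundaries of $H$ and $D(w_n)$, and it equals $(w_{n+1}-\alpha w_n)+\alpha w_n$. It is therefore the point of least norm in $D(w_n)\cap H$. So activating the index $1$ with the cut $H$ takes $w_n$ to $w_{n+1}$. Before this step, insert one idle iteration for each of $S_2$ and $S_3$ that contains $w_n$.

Since $\langle\Lambda(\pm e),a_\pm\rangle=(1+b)/2>b$, each of $S_2$ and $S_3$ contains $w_n$ infinitely often. The control is thus chaotic. The orbit is tight because $d(w_n,S_1)\to0$, and its cluster points fill the circle $\Lambda(T)$. $\square$

## REFERENCES

[1] R. Aharoni and Y. Censor, *Block-iterative projection methods for parallel computation of solutions to convex feasibility problems*, Linear Algebra Appl., 120 (1989), pp. 165–175.

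[2] H. H. Bauschke, *A norm convergence result on random products of relaxed projections in Hilbert space*, Trans. Amer. Math. Soc., 347 (1995), pp. 1365–1373.

[3] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., 26 (2001), pp. 248–264.

[4] P. L. Combettes, *Strong convergence of block-iterative outer approximation methods for convex optimization*, SIAM J. Control Optim., 38 (2000), pp. 538–565.

[5] P. L. Combettes and J. Eckstein, *Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions*, Math. Program., 168 (2018), pp. 645–672.

[6] G. Ewald, D. G. Larman, and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika, 17 (1970), pp. 1–20.

[7] J. H. G. Fu, D. Pokorný, and J. Rataj, *Kinematic formulas for sets defined by differences of convex functions*, Adv. Math., 311 (2017), pp. 796–832.

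[8] L. G. Gubin, B. T. Polyak, and E. V. Raik, *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys., 7 (1967), pp. 1–24.

[9] Y. Haugazeau, *Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes*, Thèse, Université de Paris, 1968.

[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[11] H. Hundal and F. Deutsch, *Two generalizations of Dykstra's cyclic projections algorithm*, Math. Programming, 77 (1997), pp. 335–355.

[12] J. E. Kelley, *The cutting-plane method for solving convex programs*, J. SIAM, 8 (1960), pp. 703–712.

[13] V. I. Kolobov, S. Reich, and R. Zalas, *Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems*, arXiv:1905.05660, 2019.

[14] P. J. Laurent and B. Martinet, *Méthodes duales pour le calcul du minimum d'une fonction convexe sur une intersection de convexes*, in Lecture Notes in Math. 132, Springer-Verlag, New York, 1970, pp. 159–180.

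[15] J. I. Madariaga, *An abstract stochastic Haugazeau method for best approximation*, arXiv:2603.00891, 2026.

[16] A. M. Ostrowski, *Solution of Equations in Euclidean and Banach Spaces*, Academic Press, New York, 1973.

[17] N. Ottavy, *Strong convergence of projection-like methods in Hilbert spaces*, J. Optim. Theory Appl., 56 (1988), pp. 433–461.

[18] D. Pavlica and L. Zajíček, *On the directions of segments and r-dimensional balls on a convex surface*, J. Convex Anal., 14 (2007), pp. 149–167.

[19] D. M. Topkis, *Cutting-plane methods without nested constraint sets*, Oper. Res., 18 (1970), pp. 404–413.
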